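# A Sampling Theorem for False Discovery Rate Control on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple testing on the vertex–time domain of a sensor network, with one $p$-value at each of $I$ points drawn independently from a known measure. We assume only that null $p$-values are valid and that the distribution function of the $p$-value is a graph signal in a band of dimension $K$. For every graph and every integer $m$, we construct a strategy that controls the false discovery rate (FDR) in finite samples. When $I\gg K^{1-1/m}$, it asymptotically makes as many discoveries as the least favorable oracle compatible with $m$ repeated measurements, although no measurement need be repeated. On a class of networks that includes periodic lattices, this cannot be improved while $I\ll K^{1-1/(m+1)}$. The optimal performance is thus a staircase with steps at $K^{1/2},K^{2/3},K^{3/4},\dots$. For two-sided tests of a zero signal in Gaussian noise, $I\gg\sqrt K$ samples give the power of the local FDR oracle under any fading law. For any family of $p$-value laws with identifiable mixtures, $I\gg K^{3/4}$ samples do, provided no alternative law is a valid null law. Neither exponent can be lowered, and the strategy is not told the noise law or the family.

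## I. Introduction

Sampling theory asks how many observations a bandlimited signal requires. For reconstruction, the benchmark is the dimension $K$ of the band, the analogue of the Nyquist rate. This also applies to generalized graph signals, which live on the product of a graph and a time domain [2]. A sensor network, however, is often deployed only to decide where a signal is present, subject to a bound on the FDR [3]. We ask how many samples this task requires.

Jian, Gölz, Ji, Tay and Zoubir [1] connected graph signal processing with FDR control. They sample the joint domain at random and let a bandlimited signal parameterize a two-groups model. They then prove asymptotic FDR control for a plug-in local FDR (lfdr) rule. The band is fixed as $I\to\infty$, the parametric family is known, and the alternative density must vanish at $p=1$.

The last requirement is the purity condition of [4]. It fails for two-sided tests in unit Gaussian noise, where a signal of amplitude $x$ gives density $e^{-x^2/2}$ at $p=1$. Without purity, the law of a single $p$-value only bounds the null proportion from above, and much of the oracle's power can be lost. The same obstruction faces model-free methods that estimate false discoveries from large $p$-values [5]–[8]. Deconvolution removes it if the noise is known to be Gaussian [9], but validity then rests on that knowledge.

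Bandlimitedness offers another way out. Let $\gamma(u)$ be the probability that the $p$-value at a point $u$ is at most $1/2$, minus $1/2$. Since $\gamma\le0$ at null points, the null proportion $\pi_0$ satisfies
$$\Big(\int\gamma\Big)_+^2\le(1-\pi_0)\int\gamma^2 .$$
Equality holds if $\gamma$ vanishes on the nulls and is a positive constant elsewhere. The energy $\int\gamma^2$ can be estimated from about $\sqrt K$ samples, long before $\gamma$ itself can. We develop this observation into an exact theory.

The closest earlier results concern repeated observations. Kline and Walters [10] bound null proportions and posterior error probabilities by moment problems when each unit undergoes several binary trials. Vandermeulen and Scott [11] find the group sizes that determine a finite mixture. Lee and Barber [12] find a square-root threshold for distribution-free inference on a regression function with discrete covariates. Projection $U$-statistics for integral functionals are classical [13], and the exponents $1-1/m$ are familiar from collision counting and moment matching for discrete distributions [14], [15]. We use these ideas. To our knowledge, the sampling rate for FDR control on a bandlimited domain has not been determined before.

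The contributions are the following.

1. For every graph, band and known sampling measure, we give a strategy with finite-sample FDR control (Theorem 1). It attains an explicit order-$m$ limit once $I\gg K^{1-1/m}$ (Theorem 2). No incoherence of the Fourier basis is needed.
2. On regular networks (Assumption 2), no valid strategy can guarantee more while $I\ll K^{1-1/(m+1)}$ (Theorem 3).
3. We find the order at which the oracle is reached (Theorem 4). For two-sided tests of zero in Gaussian noise, order two suffices, by Hardy's uncertainty principle. For identifiable families in which the law determines the hypothesis, order four suffices. Both orders are sharp, and every step of the staircase occurs for some model.

Section II sets up the model. Section III gives the strategy and its optimality, and Section IV derives the sampling rates. Proofs are in the appendices.

*Notation.* For a measure $F$ we write $F[g]=\int g\,dF$, and on $[0,1]$ we write $F(s)=F([0,s])$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The relations $a\ll b$ and $b\gg a$ mean $a/b\to0$. As in [1], data-dependent selections are taken to be measurable.

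## II. Statistical Model

### A. Problem formulation

A *network* consists of:

- a joint domain $\mathcal J=\mathcal V\times\mathcal T$ with a known probability measure $\rho$;
- a *band* $\mathcal B\subset L^2(\rho)$, which is a $K$-dimensional space of bounded functions containing the constants;
- a known covariate $c:\mathcal J\to[0,1]^d$, such as position and time.

The standard band is spanned by the products of $K_1$ Laplacian eigenvectors and $K_2$ temporal basis functions. Let $\Pi$ be the orthogonal projection onto $\mathcal B$, and let $k(u,u')$ be its kernel.

Let $\mathcal M$ be the compact space of probability measures on $[0,1]$ with the weak topology. Call $F\in\mathcal M$ *valid* if $F(s)\le s$ for all $s$. A *field* is a measurable map $u\mapsto(H_u,F_u)\in\{0,1\}\times\mathcal M$ such that $F_u$ is valid at every null point, that is, whenever $H_u=0$.

**Assumption 1.** For a given integer $m\ge1$ and a given $\varepsilon\ge0$,
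$$\|(\mathrm{Id}-\Pi)F_\cdot(s)\|_{L^m(\rho)}\le\varepsilon\qquad\text{for all }s\in[0,1].$$

A field is *bandlimited* if this holds with $\varepsilon=0$. A positive tolerance allows for abrupt boundaries between null and alternative regions.

We observe independent pairs $(U_i,P_i)$, $i\le I$, with $U_i\sim\rho$ and $P_i\mid U_i\sim F_{U_i}$. A strategy, possibly randomized, rejects $R$ of the $I$ hypotheses, of which $V$ are null. Put
$$\mathrm{FDP}=\frac V{1\vee R},\quad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\quad \mathrm{yield}=\frac{\mathbb ER}I,\quad \mathrm{pow}=\mathbb E\frac{R-V}{1\vee\sum_iH_{U_i}}.$$
The nominal level is $\alpha\in(0,1)$.

### B. Profiles

A *profile* is a probability measure $\Lambda$ on the compact space
$$\mathcal X=\{(c,h,F)\in[0,1]^d\times\{0,1\}\times\mathcal M:\ F\text{ is valid if }h=0\}.$$
The profile of a field is the law of $(c(U),H_U,F_U)$ for $U\sim\rho$. It retains the variation that the covariate resolves. Of finer variation, such as fast fading, it retains only the distribution. A location-dependent two-groups model, as in [1], is a profile whose covariate is the location.

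Our limits concern sequences of networks and fields, indexed by $n$, with $m$, $d$ and $\alpha$ fixed and profiles converging weakly. By compactness, every sequence has a subsequence of this kind. We often suppress $n$.

Given $\Lambda$, draw $(C,H,F)\sim\Lambda$, and then draw $P^{(1)},P^{(2)},\dots$ independently from $F$. Write $\Lambda'\sim_m\Lambda$ if $(C,P^{(1)},\dots,P^{(m)})$ has the same law under both profiles. Equivalently, all the moments
$$M_{a,b}(\Lambda)=\mathbb E\Big[C^a\prod_{j=1}^mF[p^{b_j}]\Big],\qquad a\in\mathbb N_0^d,\ b\in\mathbb N_0^m,$$
agree. These moments are affine and continuous in $\Lambda$, so each equivalence class is convex and compact.

## III. FDR Control Below the Nyquist Rate

### A. Oracle solution

Let $\mu$ be the law of $(C,P^{(1)})$, and let $\nu\le\mu$ be its part on $\{H=0\}$. Put $\pi_0=\mathbb P(H=0)$. The lfdr is $\ell=d\nu/d\mu$. Primes denote the same objects for a profile $\Lambda'$.

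A *rule* is a measurable function $\delta(c,p)\in[0,1]$, read as a rejection probability. The least mass of false discoveries at yield $r$ is
$$L_\Lambda(r)=\min\{\nu[\delta]:\mu[\delta]=r\}=\max_{a\in[0,1]}\big\{ar-\mu[(a-\ell)_+]\big\}.\tag{1}$$
By the Neyman–Pearson lemma, the minimum is attained by thresholding $\ell$, with a constant rejection probability on ties. The function $L_\Lambda$ is convex, nondecreasing and 1-Lipschitz, with $L_\Lambda(0)=0$ and $L_\Lambda(1)=\pi_0$.

The lfdr oracle of [1], [6] has yield
$$Y(\Lambda,\alpha)=\max\{r\in[0,1]:L_\Lambda(r)\le\alpha r\}.$$
For $\pi_0<1$, its power is $(Y-L_\Lambda(Y))/(1-\pi_0)$. Because the FDR is an expectation, an oracle can also randomize between levels, as Nie and Wu [16] showed. Its yield is then $\overline Y(\Lambda,\alpha)$, the least concave majorant of $Y(\Lambda,\cdot)$ on $[0,1]$.

We treat both cases. The *order-$m$ limits* are
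$$Y_m(\Lambda,\alpha)=\inf_{\Lambda'\sim_m\Lambda}Y(\Lambda',\alpha),\qquad \overline Y_m(\Lambda,\alpha)=\inf_{\Lambda'\sim_m\Lambda}\overline Y(\Lambda',\alpha).$$

### B. Moment estimation and testing procedure

Let $I\ge m$. Choose an integer $D\ge1$ and numbers $\eta\in(0,1)$ and $\beta\in(0,\alpha)$. Set
$$\Gamma=K/\eta,\qquad \mathcal J_0=\{u:k(u,u)\le\Gamma\},$$
$$\sigma^2=\big((1+\varepsilon)^2+m\Gamma^{1-1/m}/I\big)^m-(1+\varepsilon)^{2m},$$
$$\Delta=\eta+(1+\varepsilon)^m-1+\sigma\sqrt{2(D+1)^{d+m}/\beta},\qquad \Delta'=(D+1)^{d+1}\sqrt{2\log(4/\beta)/I}.$$

**Step 1.** For all $a,b$ with entries at most $D$, let $\widehat M_{a,b}$ be the average of
$$\int_{\mathcal J_0}c(u)^a\prod_{j=1}^m\Big(k(u,U_{i_j})P_{i_j}^{b_j}\Big)\,d\rho(u)\tag{2}$$
over ordered tuples of distinct indices $(i_1,\dots,i_m)$. Let $\mathcal C$ be the set of profiles $\Lambda'$ with $|M_{a,b}(\Lambda')-\widehat M_{a,b}|\le\Delta$ for all these $a,b$.

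**Step 2.** Consider the Bernstein rules $\delta_\theta(x)=\mathbb E\,\theta_{Z(x)}$, where $x=(c,p)$. Here $Z(x)$ has independent $\mathrm{Binomial}(D,x_l)$ coordinates, and each coefficient $\theta_z$ lies in $[0,1]$. Define the cost
$$q(\delta,\Lambda')=\frac{\nu'[\delta]+\Delta'}{\mu'[\delta]}\in(0,\infty]\quad(\delta\ne0),\qquad q(0,\Lambda')=0.$$
A *plan* $Q$ is a finitely supported distribution on rules. A plan on Bernstein rules is *feasible* if $\int q(\delta,\Lambda')\,dQ\le\alpha-\beta$ for all $\Lambda'\in\mathcal C$. The point mass at zero is always feasible. Choose a feasible plan that maximizes $I^{-1}\sum_i\int\delta(c(U_i),P_i)\,dQ$ to within $1/I$.

**Step 3.** Draw $\delta_\theta$ from this plan. Independently, draw $Z_i\sim Z(c(U_i),P_i)$ and uniform variables $\xi_i$ on $[0,1]$. Reject hypothesis $i$ if $\xi_i<\theta_{Z_i}$.

We call this the *mixed strategy* of order $m$. The *pure strategy* allows only point masses in Step 2.

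**Theorem 1.** On every network, and for every field satisfying Assumption 1, both strategies have $\mathrm{FDR}\le\alpha$. The pure strategy also satisfies $\mathbb P(\mathrm{FDP}>\alpha)\le\beta$.

**Theorem 2.** Consider any sequence of networks, with $I\gg K^{1-1/m}$ and $\varepsilon\to0$. There are tuning parameters, with $\beta\to0$, such that the following holds. For every sequence of fields satisfying Assumption 1 whose profiles converge to some $\Lambda$:

(a) the mixed strategy has $\liminf\mathrm{yield}\ge\overline Y_m(\Lambda,\alpha)$;

(b) the pure strategy has $\liminf\mathrm{yield}\ge Y_m(\Lambda,\alpha)$, provided $Y_m(\Lambda,\alpha')>0$ for some $\alpha'<\alpha$.

The proviso in (b) plays the role of the condition in [1] that the lfdr falls below $\alpha$ somewhere.

### C. Optimality

For the converse, the band must contain many localized signals.

**Assumption 2 (regular networks).** We have $K\to\infty$. For every sequence $1\ll M\ll K$ and all large $n$, there are finitely many nonnegative $w_j\in\mathcal B$ with $\sum_jw_j=1$, and points $c_j\in[0,1]^d$, such that
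$$0<\rho[w_j]\le1/M,\qquad \rho\big[\max_jw_j\big]\to1,\qquad \sum_j\rho\big[w_j|c-c_j|\big]\to0.$$

**Proposition 1.** Let $\mathcal T=[0,1)$ and let $\rho$ be uniform. Let the temporal band consist of the trigonometric polynomials of degree at most $W$, where $W\to\infty$. Assumption 2 holds in each of these cases:

(i) the graphs are arbitrary, $K_1=|\mathcal V|$, and $c$ consists of $t$ and any function of $v$;

(ii) the graphs are connected, $K_1$ is bounded, and $c=t$;

(iii) the graphs are periodic cubic lattices of fixed dimension, the band uses the $K_1\to\infty$ lowest Laplacian frequencies, and $c$ is the normalized position and time.

**Theorem 3.** Suppose Assumption 2 holds and $1\ll I\ll K^{1-1/(m+1)}$. Let $\Lambda$ be any profile whose covariate marginal is the weak limit of the laws of $c(U)$. Consider any strategies, which may depend on $\Lambda$, that satisfy one of the following uniformly over bandlimited fields:

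(a) $\mathrm{FDR}\le\alpha+o(1)$, in which case put $y=\overline Y_m(\Lambda,\alpha)$;

(b) $\mathbb E[V-\alpha R]\le o(I)$, in which case put $y=Y_m(\Lambda,\alpha)$.

Then $\limsup\mathrm{yield}\le y$ along some sequence of bandlimited fields with profiles converging to $\Lambda$. If $\pi_0<1$, there is also such a sequence with
$$\limsup\mathrm{pow}\le\frac{y-L_\Lambda(y)}{1-\pi_0}.$$
If only $1\ll I\ll K$, the same conclusions hold with $\overline Y,Y$ in place of $\overline Y_m,Y_m$.

Condition (b) is asymptotic control of the marginal FDR. It follows from $\mathbb P(\mathrm{FDP}>\alpha)\to0$, so the pure strategy satisfies it. On regular networks, Theorems 2 and 3 therefore match throughout
$$K^{1-1/m}\ll I\ll K^{1-1/(m+1)}.$$
Within this range, additional samples do not improve the limiting yield that can be guaranteed.

## IV. Sampling Rates for Oracle Power

Say that order $m$ *suffices* for $\Lambda$ if $L_{\Lambda'}\le L_\Lambda$ for all $\Lambda'\sim_m\Lambda$. Then $Y_m=Y$ and $\overline Y_m=\overline Y$ at every level.

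Say that order $m$ *fails* for $(\Lambda,\alpha)$ if $\pi_0<\alpha<\pi_0'$ for some $\Lambda'\sim_m\Lambda$. In that case the oracle rejects everything and has power one. On the other hand, $L_{\Lambda'}(r)\ge\pi_0'-(1-r)$ gives $Y(\Lambda',a)\le1-\pi_0'+a$ for all $a$. Hence
$$\overline Y_m(\Lambda,\alpha)\le1-\pi_0'+\alpha<1.\tag{3}$$

**Theorem 4.**

(a) *Order one.* Suppose that, given $C=c$, $P^{(1)}$ has a nonincreasing density $f_c$. Then $Y_1$ and $\overline Y_1$ are the oracle yields of the two-groups model with a uniform null and lfdr $f_c(1-)/f_c(p)$.

(b) *Gaussian noise.* Let $G_x$ be the law of $2\Phi(-|x+Z|)$, where $Z$ is standard normal. Suppose $F=G_X$, and $H=0$ exactly when $X=0$. The joint law of $C$ and $X\ge0$ is arbitrary. Then order two suffices. Order one fails whenever $\pi_0<\alpha<\mathbb Ee^{-X^2/2}$.

(c) *Identifiable families.* Suppose $F$ lies in a Borel set $\Theta\subset\mathcal M$ on which distinct mixing distributions give distinct mixtures, and $H=0$ exactly when $F$ is valid. Then order four suffices. For every $\alpha$, order three fails for some such profile with $|\Theta|=3$.

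(d) *All steps occur.* For every $m\ge2$ and every $\alpha$, there is a profile for which order $m$ suffices and order $m-1$ fails.

The examples in (c) and (d) can have any covariate marginal. In all the failures listed in (b)–(d), $\ell<1$ almost everywhere.

The lfdr in (a) is the one used in [1] when nulls are uniform. On regular networks it is therefore the right target below $\sqrt K$ samples, even when purity fails. Above that rate it can be surpassed.

**Corollary 1.** Under the conditions of Theorem 2, suppose that order $m$ suffices for $\Lambda$, $\pi_0<1$ and $\mu(\ell<\alpha)>0$. Then the pure strategy asymptotically has at least the power of the lfdr oracle.

Conversely, take any of the failures of order $m-1$ in Theorem 4(b)–(d), and regular networks with the matching covariate law and $1\ll I\ll K^{1-1/m}$. Every strategy that controls the FDR over bandlimited fields has $\limsup\mathrm{pow}<1$ along some bandlimited fields with that limiting profile. The oracle's power there is one.

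Thus the exponent $1/2$ is sharp for the Gaussian class, and $3/4$ is sharp for the class of identifiable families.

**Example 1.** In Theorem 4(b), take a constant covariate and $\alpha=0.1$. Let $X=0$ with probability $0.05$ and $X=1$ otherwise. Then $f(1-)=0.05+0.95e^{-1/2}\approx0.626$. The order-one rule rejects $p$-values below about $0.0065$, so $Y_1\approx0.04$. In contrast, $Y_2=1$. Under marginal FDR control on a regular network, the optimal yield jumps from about 4% to 100% as $I$ passes $\sqrt K$.

## V. Conclusion

Under independent random sampling, $I\gg K^{1-1/m}$ scattered observations of a bandlimited field asymptotically supply the information in $m$ repeated measurements, on any graph. On regular networks this determines the optimal yield under FDR control between consecutive thresholds, and oracle power can be reached far below the Nyquist rate.

The power results are first-order limits, and the finite-sample margins are conservative. The converse is proved only for regular networks and independent sampling. Convergence rates, unknown sampling measures and the critical windows $I\asymp K^{1-1/m}$ are not treated here.

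## Appendix A. Proof of Theorem 1

**Lemma A.1.** If a field with profile $\Lambda$ satisfies Assumption 1, then
$$|\mathbb E\widehat M_{a,b}-M_{a,b}(\Lambda)|\le\eta+(1+\varepsilon)^m-1,\qquad \operatorname{var}\widehat M_{a,b}\le\sigma^2.$$

*Proof.* Put $\gamma_j(u)=F_u[p^{b_j}]\in[0,1]$. For $b_j\ge1$,
$$\gamma_j(u)=1-\int_0^1b_js^{b_j-1}F_u(s)\,ds.$$
Minkowski's inequality gives $\|\gamma_j-\Pi\gamma_j\|_m\le\varepsilon$, which also holds for $b_j=0$. In particular, $\|\Pi\gamma_j\|_m\le1+\varepsilon$.

The mean of (2) is $\int_{\mathcal J_0}c^a\prod_j(\Pi\gamma_j)\,d\rho$. By expanding the product and using Hölder's inequality, replacing each $\Pi\gamma_j$ by $\gamma_j$ changes this by at most $(1+\varepsilon)^m-1$. Since $\int k(u,u)\,d\rho=K$, the complement of $\mathcal J_0$ has measure at most $\eta$. This proves the bias bound.

For $1\le r\le m$, define
$$T_rg(u_1,\dots,u_r)=\int_{\mathcal J_0}g(u)\prod_{j=1}^rk(u,u_j)\,d\rho(u).$$
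The reproducing property gives
$$\|T_rg\|_2^2=\iint_{\mathcal J_0^2}g(u)\overline{g(u')}\,k(u,u')^r\,d\rho(u)\,d\rho(u').$$
We have $|k|\le\Gamma$ on $\mathcal J_0^2$, so $\|T_r\|_{L^1\to L^2}^2\le\Gamma^r$.

We also have $\|T_r\|_{L^2\to L^2}^2\le\Gamma^{r-1}$. For $r=1$, this holds because $\Pi$ is a projection. For $r\ge2$, it follows from Schur's test, since for $u\in\mathcal J_0$,
$$\int_{\mathcal J_0}|k(u,u')|^r\,d\rho(u')\le\Gamma^{r-2}k(u,u)\le\Gamma^{r-1}.$$
Apply the Riesz–Thorin theorem with weight $r/m$ on the second bound. With $1/s=1-r/(2m)\ge1-r/m$, it gives
$$\|T_rg\|_2^2\le\Gamma^{r(1-1/m)}\|g\|_s^2\le\Gamma^{r(1-1/m)}\|g\|_{m/(m-r)}^2.\tag{4}$$

Condition (2) on the observations in a set $A$ of $r$ positions. The conditional mean is $\prod_{j\in A}P_{i_j}^{b_j}$ times $T_rg$ evaluated at the corresponding sample points, where $g=c^a\prod_{j\notin A}(\Pi\gamma_j)$. By (4) and Hölder's inequality, its second moment is at most
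$$\Gamma^{r(1-1/m)}(1+\varepsilon)^{2(m-r)}.$$
By Cauchy–Schwarz, this also bounds the covariance of two terms (2) that share exactly $r$ indices.

Terms that share no index are independent. The fraction of pairs of tuples sharing exactly $r$ indices is at most $\binom mr(m/I)^r$. Summing over $r\ge1$ gives $\sigma^2$. ∎

*Proof of Theorem 1.* Let $\Lambda$ be the true profile and $E_1=\{\Lambda\in\mathcal C\}$. Lemma A.1, Chebyshev's inequality and a union bound give $\mathbb P(E_1^c)\le\beta/2$.

Encode the i.i.d. triples $(Z_i,H_{U_i},\xi_i)$ as real numbers, placing each value of $(Z,H)$ on its own unit interval. Every set $\{Z=z,H=h,\xi<t\}$ is then an interval. The Dvoretzky–Kiefer–Wolfowitz inequality [17] says that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2Ix^2}$. Summing the interval errors over $z$, we obtain an event $E_2$ of probability at least $1-\beta/2$ on which, simultaneously for all $\theta$,
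$$V/I\le\nu[\delta_\theta]+\Delta',\qquad (R-V)/I\ge(\mu-\nu)[\delta_\theta]-\Delta'.$$

On $E_2$ we have $\mathrm{FDP}\le q(\delta_\theta,\Lambda)$. Indeed, if $\theta=0$, nothing is rejected. If $\theta\ne0$ and the second right-hand side is negative, then $q>1$. Otherwise the claim follows because the FDP increases in $V$ and decreases in $R-V$.

On $E_1$, the chosen plan has mean cost at most $\alpha-\beta$ under $\Lambda$. Hence $\mathrm{FDR}\le(\alpha-\beta)+\beta$. For the pure strategy, $\mathrm{FDP}\le\alpha-\beta$ on $E_1\cap E_2$. ∎

## Appendix B. Proof of Theorem 2

For fixed $D,\eta,\beta$, the hypotheses give $\Delta\to\eta$ and $\Delta'\to0$. We may therefore let $D\to\infty$ and $\eta,\beta\to0$ so slowly that $\Delta,\Delta'\to0$. This choice does not depend on the fields.

Let $\mathcal E=\{\Lambda':\Lambda'\sim_m\Lambda\}$. All its members have the same $\mu$. Identify rules with $\mu[\delta]=0$ with the zero rule. Put $e(\delta,\Lambda')=\nu'[\delta]/\mu[\delta]$ and $e(0,\Lambda')=0$. Since $\nu'\le\mu$,
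$$\sup_{\Lambda'\in\mathcal E}\big|\nu'[\delta]-\nu'[\tilde\delta]\big|\le\mu\big[|\delta-\tilde\delta|\big].\tag{5}$$
Continuous rules are dense among rules in $L^1(\mu)$. Hence $e(\delta,\cdot)$ is affine and continuous on $\mathcal E$ for every rule.

**One plan for the whole class.** Fix $t>0$ strictly below the claimed limit. If there is no such $t$, there is nothing to prove. We claim that some plan $Q$ satisfies
$$\int\mu[\delta]\,dQ\ge t,\qquad \max_{\Lambda'\in\mathcal E}\int e(\delta,\Lambda')\,dQ<\alpha,\tag{6}$$
and that $Q$ can be a point mass in case (b).

We use the minimax theorem [18]. For a function on a product of convex sets that is affine in each variable and continuous in the first, whose domain is compact, the maximum over the first variable and the infimum over the second commute.

In case (a), $\overline Y_m(\Lambda,\cdot)$ is concave, hence continuous at $\alpha$. Choose $\alpha_1<\alpha$ with $\overline Y_m(\Lambda,\alpha_1)>t$. For each $\Lambda'\in\mathcal E$, a mixture of two of its oracle rules has mean yield at least $t$ and mean $e$ at most $\alpha_1$. The minimax theorem, applied to $\mathcal E$ and the plans of mean yield at least $t$, gives (6).

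In case (b), let $L^*=\sup_{\Lambda'\in\mathcal E}L_{\Lambda'}$. This function is convex. It satisfies $L^*(r)\le\alpha'r$ for small $r$, and $L^*(Y_m)\le\alpha Y_m$. Thus $L^*(t)<\alpha t$. The minimax theorem, applied to $\mathcal E$ and $\{\delta:\mu[\delta]=t\}$, gives (6).

By (5), we may take the finitely many rules of $Q$ to be continuous, at the price of an arbitrarily small decrease in $t$. Let $Q_n$ replace each of them by its Bernstein polynomial of degree $D$. These polynomials converge uniformly to the original rules.

**Feasibility.** For all large $n$, $Q_n$ is feasible on $E_1$. Otherwise, along a subsequence, there are profiles $\Lambda_n'$ with
$$\int q(\delta,\Lambda_n')\,dQ_n>\alpha-\beta$$
whose moments with indices up to $D$ are within $2\Delta$ of those of the true profile. A further subsequence converges to some $\Lambda'$, and the moment bounds force $\Lambda'\in\mathcal E$. Passing to the limit gives $\int e(\delta,\Lambda')\,dQ\ge\alpha$, which contradicts (6).

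The objective in Step 2 is the conditional mean of $R/I$ given the data. Writing $\mu_n$ for the law of $(c(U_1),P_1)$, we obtain
$$\mathrm{yield}\ge\int\mu_n[\delta]\,dQ_n-\frac1I-\frac\beta2\ \longrightarrow\ \int\mu[\delta]\,dQ\ge t.\qquad∎$$

## Appendix C. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Choose $M$ with $I^{1+1/m}\ll M\ll K$. Take $w_j,c_j$ from Assumption 2 and put $a_j=\rho[w_j]$. Choose $\tau\to0$, with $0<\tau<1/2$, such that $\rho(\max_jw_j<1-\tau)\to0$.

**Step 1: a random bandlimited field.** The measure that puts mass $a_j$ at $c_j$ converges weakly to the covariate marginal $\Lambda_C$, and hence converges in the Wasserstein distance $W_1$. An optimal coupling gives probability measures $\kappa_j$ with
$$\sum_ja_j\kappa_j=\Lambda_C,\qquad \sum_ja_j\int|x-c_j|\,d\kappa_j(x)\to0.$$
Independently for each $j$, draw $C_j\sim\kappa_j$. Then draw $(H_j^*,F_j^*)$ from the conditional law under $\Lambda$ given $C=C_j$.

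Let $F_u$ be the law of $\min(1,P^*+\tau)$, where $P^*\sim\sum_jw_j(u)F_j^*$. Set $H_u=0$ exactly when some $j$ has $w_j(u)\ge1-\tau$ and $H_j^*=0$. For $s<1$,
$$F_u(s)=\sum_jw_j(u)F_j^*(s-\tau),$$
which belongs to $\mathcal B$. At a null point it is zero for $s<\tau$ and at most $(s-\tau)+\tau$ otherwise. Every realization is therefore a bandlimited field.

The data can be generated as follows. Draw $U_i\sim\rho$, then a label $J_i=j$ with probability $w_j(U_i)$, then $P_i^*\sim F_{J_i}^*$. Set $P_i=\min(1,P_i^*+\tau)$.

Call $i$ *sharp* if $w_{J_i}(U_i)\ge1-\tau$. This has probability tending to one. For sharp $i$, we have $H_{U_i}=H_{J_i}^*$ and $W_1(F_{U_i},F_{J_i}^*)\le2\tau$. Also, $\mathbb E|c(U_i)-C_{J_i}|\to0$.

Let $\Lambda_n$ be the profile of the random field, and metrize $\mathcal M$ by $W_1$. For every Lipschitz $f$ on $\mathcal X$, it follows that
$$\mathbb E\Big|\Lambda_n[f]-\sum_ja_jf(C_j,H_j^*,F_j^*)\Big|\to0.$$
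The sum has mean $\Lambda[f]$ and variance at most $\|f\|_\infty^2/M$. Thus $\Lambda_n\to\Lambda$ in probability.

**Step 2: equivalent profiles cannot be distinguished.** Apply the same construction, with the same $\kappa_j$, to any $\Lambda'\sim_m\Lambda$. Condition on all $U_i$, $J_i$ and $C_j$. If no label occurs more than $m$ times, the vector $(P_i^*)$ has the same conditional law in both constructions. The exceptional event has probability at most
$$\binom I{m+1}\sum_ja_j^{m+1}\le\frac{I^{m+1}}{M^m}\to0.$$
So $r=\limsup\mathbb ER/I$ is the same in both.

**Step 3: a posterior bound.** Work in either construction, and write $\ell$ and $L$ for the objects of its profile. Let $\mathcal G$ be generated by all $U_i,J_i,P_i^*,C_j$ and the strategy's randomization. The rejection set is $\mathcal G$-measurable.

Put $\ell_i=\ell(C_{J_i},P_i^*)$. If $i$ is sharp and its label occurs only once, independence across labels gives $\mathbb P(H_{U_i}=0\mid\mathcal G)=\ell_i$. The proportion $\omega$ of all other indices satisfies $\mathbb E\omega\le I/M+o(1)\to0$. For every $a\in[0,1]$,
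$$\frac{\mathbb E[V\mid\mathcal G]}I\ge\frac1I\sum_{i\text{ rejected}}\ell_i-\omega\ge a\frac RI-\frac1I\sum_{i=1}^I(a-\ell_i)_+-\omega.$$

Each pair $(C_{J_i},P_i^*)$ has law $\mu$. Two labels coincide with probability at most $1/M$, so the joint law of two such pairs is within $1/M$ of $\mu\otimes\mu$ in total variation. The last average therefore converges in $L^2$ to $\mu[(a-\ell)_+]$. Both are 1-Lipschitz in $a$, so the supremum of their difference tends to zero in mean. By (1),
$$\mathbb E[V\mid\mathcal G]/I\ge L(R/I)-\zeta,\qquad \zeta\ge0,\quad \mathbb E\zeta\to0.\tag{7}$$

**Step 4: the bounds.** Conditions (a) and (b) hold uniformly over bandlimited fields, so they hold for the random field built from $\Lambda'$.

In case (b), (7) and Jensen's inequality give $L_{\Lambda'}(r)\le\alpha r$. Thus $r\le Y(\Lambda',\alpha)$.

In case (a), let $a\mapsto A+Sa$ be a supporting line of $\overline Y(\Lambda',\cdot)$ at $\alpha$. Here $A,S\ge0$. For $0<x\le1$,
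$$x\le Y\big(\Lambda',L_{\Lambda'}(x)/x\big)\le A+S\,L_{\Lambda'}(x)/x.$$
Fix $x_0>0$. Separating the cases $R/I\le x_0$ and $R/I>x_0$, we obtain from (7)
$$R/I\le x_0+A+S\,\mathbb E[\mathrm{FDP}\mid\mathcal G]+S\zeta/x_0.$$
Take expectations and limits, and then let $x_0\to0$. This gives $r\le A+S\alpha=\overline Y(\Lambda',\alpha)$.

Taking the infimum over $\Lambda'$ proves $r\le y$ in both cases.

Now return to the field built from $\Lambda$. The function $x-L_\Lambda(x)$ is concave and nondecreasing, so (7) gives
$$\limsup\mathbb E(R-V)/I\le y-L_\Lambda(y).$$
Since $I^{-1}\sum_iH_{U_i}\to1-\pi_0$ in probability, the power bound follows.

These bounds are averages over the random field. By Step 1, there are events of probability tending to one on which $\Lambda_n$ is within $o(1)$ of $\Lambda$. Each event contains a realization whose yield is at most the average plus $o(1)$, and likewise one for the power. These realizations form the required sequences.

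If only $I\ll K$, choose $I\ll M\ll K$, take $\Lambda'=\Lambda$ and omit Step 2. ∎

*Proof of Proposition 1.* Let $Z$ have the Fejér density of order $W$ on the unit-length circle. Then $\mathbb P(|Z|>x)=O(1/(Wx))$. Cut the circle into $n_0$ equal arcs, with $1\ll n_0\ll W$, and put
$$w_j(t)=\mathbb P(t+Z\in\text{arc }j).$$
These are nonnegative trigonometric polynomials of degree at most $W$. They sum to one, and each has mass $1/n_0$. For uniform $t$, the points $t$ and $t+Z$ lie in the same arc with probability tending to one. With $c_j$ in arc $j$, this gives both limits in Assumption 2.

For (ii), take $n_0\ge M$. For (i), multiply by the indicators of single vertices and take $n_0\ge M/|\mathcal V|$.

For (iii), let the lattice be $\mathbb Z_N^{d'}$. A frequency $\mathbf k$ with all $|k_l|\le N/2$ has eigenvalue between $16|\mathbf k|^2/N^2$ and $4\pi^2|\mathbf k|^2/N^2$. The band therefore contains the box $\max_l|k_l|\le W'$ whenever $(\pi\sqrt{d'}\,W'+1)^{d'}\le K_1$. We can take $W'\asymp K_1^{1/d'}$.

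The discrete Fejér kernel of order $W'$ on $\mathbb Z_N$ has the same tail bound after rescaling by $N$. Cut each cycle into $n_1$ nearly equal arcs, with $1\ll n_1\ll W'$, and take products of the resulting functions. Their masses are at most $(2/n_1)^{d'}/n_0$. This is at most $1/M$ if $n_0/W$ and $n_1/W'$ tend to zero slowly enough. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

Equivalent profiles remain equivalent after conditioning on $C=c$, for almost every $c$. In the sufficiency arguments for (b) and (c), we condition in this way and drop $c$. In the examples, $C$ is independent of $(H,F)$.

**Part (a).** Define $\Lambda^\circ\sim_1\Lambda$ as follows. Given $c$, it has a uniform null with probability $f_c(1-)$. Otherwise it has an alternative with density proportional to $f_c-f_c(1-)$.

Let $\Lambda'\sim_1\Lambda$ have conditional null probability $\pi_0'(c)$. Validity gives
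$$\pi_0'(c)(1-s)\le\int_s^1f_c(p)\,dp,$$
so $\pi_0'(c)\le f_c(1-)$.

The minimum in (1) for $\Lambda^\circ$ is attained by a rule $\delta$ that is nonincreasing in $p$. For such a rule, every valid $F$ has $F[\delta(c,\cdot)]\le\int_0^1\delta(c,p)\,dp$. Thus $\nu'[\delta]\le\nu^\circ[\delta]$ and $L_{\Lambda'}\le L_{\Lambda^\circ}$. Both infima are therefore attained at $\Lambda^\circ$.

**Part (b).** We use Hardy's theorem [19]. If $\Psi(y)$ and $\widehat\Psi(\xi)=\int\Psi(y)e^{-i\xi y}dy$ are bounded in modulus by constant multiples of $e^{-y^2/2}$ and $e^{-\xi^2/2}$ respectively, then $\Psi$ is a multiple of $e^{-y^2/2}$.

Let $\lambda$ be the law of $X$, and let $\Lambda'\sim_2\Lambda$. For bounded measurable $g$, Cauchy–Schwarz gives
$$\nu'[g]^2\le\pi_0'\,\mathbb E_{\Lambda'}\big(F[g]^2\big)=\pi_0'\int G_x[g]^2\,d\lambda(x).$$
Hence the map sending the function $x\mapsto G_x[g]$ to $\nu'[g]$ is a well-defined linear functional on a subspace of $L^2(\lambda)$, with norm at most $\sqrt{\pi_0'}$. By the Riesz representation theorem, there is $r\in L^2(\lambda)$ with
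$$\nu'=\int r(x)G_x\,d\lambda(x),\qquad \int r^2\,d\lambda\le\pi_0'.\tag{8}$$

Transport $\nu'$ to the real line by $p=2\Phi(-|y|)$, with a symmetric random sign. The result has mass $\pi_0'$ and the even, nonnegative density
$$f(y)=\tfrac12\int r(x)\big(\varphi(y-x)+\varphi(y+x)\big)\,d\lambda(x).$$
Put $\Psi(y)=\int_{-\infty}^y(f-\pi_0'\varphi)$. This function is odd. Validity of the nulls under $\Lambda'$ gives $0\le\int_{-\infty}^yf\le\pi_0'\Phi(y)$ for $y\le0$. Therefore
$$|\Psi(y)|\le\Phi(-|y|)\le e^{-y^2/2}.$$
On the Fourier side,
$$i\xi\,\widehat\Psi(\xi)=e^{-\xi^2/2}\Big(\int r(x)\cos(x\xi)\,d\lambda(x)-\pi_0'\Big).\tag{9}$$
The bracket is at most 2 in modulus, and $\widehat\Psi$ is bounded near zero. Hardy's theorem applies. Since $\Psi$ is odd, it vanishes. Thus $\nu'$ is $\pi_0'$ times the uniform law.

The bracket in (9) is now identically zero. Average it over $\xi\in[0,T]$ and let $T\to\infty$. By dominated convergence, $\int_{\{0\}}r\,d\lambda=\pi_0'$. Cauchy–Schwarz and (8) give $(\pi_0')^2\le\pi_0\pi_0'$. Hence $\pi_0'\le\pi_0$ and $\nu'\le\nu$, so order two suffices.

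The density of $G_x$ at $p=2\Phi(-y)$, $y\ge0$, is $e^{-x^2/2}\cosh(xy)$. It is nonincreasing in $p$. The profile $\Lambda^\circ$ of part (a) therefore has null proportion $\mathbb Ee^{-X^2/2}$, which proves the failure of order one.

**Part (c), sufficiency.** For finite linearly independent families, determination by four observations is due to [11]. The following argument covers the families needed here.

Let $\lambda$ and $\lambda'$ be the laws of $F$ under $\Lambda$ and under $\Lambda'\sim_4\Lambda$. Let $\mathcal A$ be the space of functions $F\mapsto F[g]$ with $g$ bounded and measurable. This space is dense in $L^4(\lambda)$. Otherwise a nonzero $r\in L^{4/3}(\lambda)$ annihilates it. The positive and negative parts of $r\,d\lambda$, normalized, would then be distinct mixing distributions on $\Theta$ with the same mixture.

Products of four members of $\mathcal A$ have the same integral under $\lambda$ and $\lambda'$. The identity on $\mathcal A$ therefore extends to a linear isometry $T:L^4(\lambda)\to L^4(\lambda')$. It satisfies $T1=1$ and preserves integrals of fourfold products. For bounded $f,g$, expanding the square gives
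$$\int\big(Tf\cdot Tg-T(fg)\big)^2d\lambda'=\int(fg-fg)^2d\lambda=0.$$
By induction, every finite product of members of $\mathcal A$ has the same integral under both measures. The Stone–Weierstrass theorem gives $\lambda'=\lambda$.

Under $\Lambda'$ only valid laws can be null, while under $\Lambda$ all valid laws are null. Hence $\nu'\le\nu$.

**Part (c), failure of order three.** For $\theta\in\mathbb R^2$, let $F_\theta$ have density
$$1+\epsilon\{\theta_1(1-2p)+\theta_2(1-6p+6p^2)\}.$$
We will use finitely many $\theta$. We choose $\epsilon>0$ last, so that all their densities are positive. Since
$$F_\theta(s)=s+\epsilon s(1-s)\{\theta_1+\theta_2(1-2s)\},$$
the law $F_\theta$ is valid exactly when $\theta_1+|\theta_2|\le0$.

Let $\Lambda$ put null mass $\pi_0$ at $z_0=(0,0)$, and alternative mass $(1-\pi_0)/2$ at each of $z_1=(1,0)$ and $z_2=(3,1)$. The three laws are linearly independent. For $t>0$, the point
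$$z=(-t,-t)=(1-t)z_0+2tz_1-tz_2$$
gives a valid law. By Cauchy–Schwarz, every affine function $A$ satisfies
$$A(z)^2\le S\,\mathbb E_\Lambda\big(A(\theta)^2\big),\qquad S=\frac{(1-t)^2}{\pi_0}+\frac{10t^2}{1-\pi_0}.$$
For $\pi_0=\alpha$ and small $t$, we have $S<1/\alpha$. This persists for some $\pi_0<\alpha$. Fix such values and choose $\pi_0'\in(\alpha,1/S)$.

On polynomials of degree at most three, define $\mathcal L(g)=\mathbb E_\Lambda g(\theta)-\pi_0'g(z)$. This functional is strictly positive on squares of nonzero affine functions. Every nonnegative polynomial on $\mathbb R^2$ of degree at most three is a sum of squares of affine functions.

It follows that $\mathcal L$ is a nonnegative combination of finitely many point evaluations. Otherwise, separating it from the convex cone of such combinations would give a nonzero polynomial $g\ge0$ with $\mathcal L(g)\le0$.

Label these points as alternatives and add null mass $\pi_0'$ at $z$. The resulting profile has the same moments of $\theta$ as $\Lambda$ through degree three. Since $F_\theta^{\otimes3}$ is a cubic polynomial in $\theta$, the two profiles are equivalent at order three. Finally, $\pi_0<\alpha<\pi_0'$.

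**Part (d).** This is a Chebyshev–Markov construction. For $\theta\in[-1,1]$, let $F_\theta$ have density $1+\theta(1-2p)$. It is valid exactly when $\theta\le0$.

Let $h=\lfloor m/2\rfloor$. Let $\lambda_1$ be a probability measure whose support consists of distinct points $\theta_1,\dots,\theta_h\in(0,1)$, together with $1$ if $m$ is odd. Let $\Lambda$ have a null at $\theta=0$ with probability $\pi_0$, and otherwise an alternative with $\theta\sim\lambda_1$.

Suppose $\Lambda'\sim_m\Lambda$. For each shifted Legendre polynomial $g$ of degree at least two, $\mathbb E_{\Lambda'}(F[g]^2)=0$. So $\Lambda'$ is also supported on the laws $F_\theta$. Since $\theta=3F_\theta[1-2p]$, the conditional moments of $\theta$ given $C$ agree through degree $m$.

The degree-$m$ polynomial
$$(1-\theta)^{m-2h}\prod_{l=1}^h(1-\theta/\theta_l)^2$$
is nonnegative on $[-1,1]$ and at least one on $[-1,0]$. Its mean under $\Lambda$ is $\pi_0$. Thus $\pi_0'(c)\le\pi_0$. The lfdr of $\Lambda$ is nondecreasing in $p$, so the comparison in part (a) gives $L_{\Lambda'}\le L_\Lambda$. Order $m$ suffices.

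Now vary the weights of $\lambda_1$ and its $h$ interior locations. These are $m$ parameters. The map to the moments of degrees $0,\dots,m-1$ has a nonsingular Jacobian. Indeed, a polynomial of degree below $m$ must vanish identically if it has double zeros at all $\theta_l$ and, for odd $m$, a zero at $1$.

By the inverse function theorem, for some $t>0$ there is a positive measure on $(0,1]$ that, together with mass $t$ at zero, matches these moments of $\lambda_1$. Labeling the extra mass as null gives $\Lambda'\sim_{m-1}\Lambda$ with $\pi_0'=\pi_0+t(1-\pi_0)$. For $\pi_0$ slightly below $\alpha$, order $m-1$ fails.

In all the failures above, the alternative densities are positive on $(0,1)$ and $\pi_0<1$. Hence $\ell<1$ almost everywhere. ∎

*Proof of Corollary 1.* The condition $\mu(\ell<\alpha)>0$ gives the proviso of Theorem 2(b). Hence $\liminf\mathrm{yield}\ge Y=Y(\Lambda,\alpha)$. Also, $I^{-1}\sum_iH_{U_i}\to1-\pi_0$ in probability.

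If $Y=1$, then $R/I\to1$ in probability and the power tends to one. If $Y<1$, then $L_\Lambda(Y)=\alpha Y$. By Theorem 1, $R-V\ge(1-\alpha)R$ with probability tending to one. So $\liminf\mathrm{pow}\ge(1-\alpha)Y/(1-\pi_0)$, which is the oracle's power.

For the converse, apply Theorem 3(a) at order $m-1$. By (3), $y<1$. Since $\ell<1$ almost everywhere, $r-L_\Lambda(r)$ is strictly increasing. Thus $y-L_\Lambda(y)<1-\pi_0$. ∎
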